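\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\co}{\overline{\mathrm{co}}}

\begin{document}

\title{A short proof of practical sample-and-hold stabilization under approximate optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-smooth control Lyapunov function can be turned into a sample-and-hold controller by solving two optimization problems at each sampling instant. Osinenko, Beckenbach and Streif proved that sufficiently accurate approximate solutions give semi-global practical stability, provided that the limits defining the Dini derivatives of the function are locally uniform. This work gives a short, self-contained proof of their theorem which does not need this uniformity. The control Lyapunov function is assumed locally Lipschitz. The dynamics are assumed bounded on compact sets and locally Lipschitz in the state, uniformly in the input. The accuracy bounds are explicit, and the error tolerated in the inf-convolution is proportional to the sampling time. An example with the nonholonomic integrator shows that this order cannot be improved in general.
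\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ontrollability} of a nonlinear system does not guarantee that a continuous state feedback can stabilize it \cite{Brockett1983}. Clarke et al. \cite{Clarke1997} overcame this obstacle with a discontinuous feedback applied in the sample-and-hold mode (see also \cite{Sontag1999,Clarke2011}). Their controller solves two optimization problems per sample. The first evaluates the inf-convolution of a control Lyapunov function (CLF), and the second selects the input.

Osinenko, Beckenbach and Streif \cite{Osinenko2018} showed that both problems may be solved approximately if the CLF satisfies a uniformity condition on its Dini derivatives. A weakened form of that condition is stated in the survey \cite{Osinenko2020}, and system and measurement uncertainty were added in \cite{Schmidt2021}. The stochastic result of \cite{Osinenko2023} has no uniformity condition, but it takes an exact minimizer in the inf-convolution.

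Here, the theorem of \cite{Osinenko2018} is proved by a shorter argument which makes the uniformity condition unnecessary. Two ideas are borrowed. The first, from \cite{Clarke1997}, is to follow the inf-convolution along the trajectory by means of a quadratic upper bound. The second is that an approximate minimizer lies close to an exact minimizer of a slightly penalized problem. This is Ekeland's variational principle \cite{Ekeland1974}, in the finite-dimensional form of Hiriart-Urruty \cite{HiriartUrruty1983}. To the author's recollection, Ekeland's principle is also combined with inf-convolutions of CLFs in \cite{Volkov}, for systems on spaces of measures. Everything needed from these ideas is proved below.

Sections \ref{sec:prelim} and \ref{sec:aim} fix the setting and the goal. The theorem and its entire proof are in Section \ref{sec:results}. Section \ref{sec:discussion} compares the proof with the original one, and Section \ref{sec:case} examines the sharpness of the accuracy bound.

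\textit{Notation}: $\langle \cdot, \cdot \rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm, $\ball_R := \{x \in \R^n : \|x\| \le R\}$, and $\co$ stands for the closed convex hull.

\section{Preliminaries}\label{sec:prelim}

The plant is
\begin{equation}
	\dot x = f(x,u), \quad x \in \R^n, \; u \in \U \subseteq \R^m.
	\tag{Sys}\label{eqn:sys}
\end{equation}
For each ball in $\R^n$, a constant $L_f$ is assumed to exist such that
\begin{equation}
	\|f(x,u) - f(y,u)\| \le L_f \|x-y\|
	\tag{Lip}\label{eqn:lip}
\end{equation}
for all $x,y$ in the ball and all $u \in \U$. Further, $f$ is taken to be bounded on compact subsets of $\R^n \times \U$. This holds for every continuous $f$. It is also used tacitly in \cite{Osinenko2018}, where the bound is called $\bar f$.

With a sampling time $\delta > 0$, the closed loop reads
\begin{equation}
	\dot x = f(x,u_k), \quad t \in [k\delta,(k+1)\delta], \quad k = 0,1,\dots,
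	\tag{SH}\label{eqn:sh}
\end{equation}
where $u_k$ is computed from the sample $x_k := x(k\delta)$.

A \emph{CLF} is a locally Lipschitz, positive-definite function $V: \R^n \to \R$ with bounded sublevel sets and the following decay property. There is a continuous $w: \R^n \to \R$, positive outside the origin, and each compact $\Y \subset \R^n$ has a compact input set $\U_{\Y} \subseteq \U$, such that
\begin{equation}
	\inf_{\vartheta \in \co(f(z,\U_{\Y}))} D_\vartheta V(z) \le -w(z) \quad \text{for all } z \in \Y.
	\tag{Dec}\label{eqn:dec}
\end{equation}
The derivative here is the lower Dini derivative
\begin{equation}
	D_\vartheta V(z) := \liminf_{\mu \to 0^+} \tfrac{V(z+\mu\vartheta) - V(z)}{\mu}.
	\tag{Dini}\label{eqn:dini}
\end{equation}
For $0 < \alpha < 1$, put
\begin{equation*}
	\Phi(x,y) := V(y) + \tfrac{\|x-y\|^2}{2\alpha^2}, \quad
	V_\alpha(x) := \inf_{y \in \R^n} \Phi(x,y).
\end{equation*}
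The function $V_\alpha$ is the \emph{inf-convolution} of $V$. Taking $y = x$ shows that $V_\alpha \le V$.

\section{Work aim and contributions}\label{sec:aim}

An \emph{InfC-feedback} is specified by $\alpha$ and by an input set $\U^* = \U_{\Y}$ from \eqref{eqn:dec}. Given $x_k$ and accuracies $\eps_k, \eta_k \ge 0$, it first finds any $y_k \in \R^n$ with
\begin{equation}
	\Phi(x_k,y_k) \le V_\alpha(x_k) + \eps_k.
	\label{eqn:opt-y}
\end{equation}
It then sets $\zeta_k := (x_k - y_k)/\alpha^2$ and applies any $u_k \in \U^*$ with
\begin{equation}
	\langle \zeta_k, f(y_k,u_k) \rangle \le \inf_{u \in \U^*} \langle \zeta_k, f(y_k,u) \rangle + \eta_k.
	\label{eqn:opt-u}
\end{equation}

\begin{definition}[cf. \cite{Osinenko2018}]\label{def:stab}
	The system \eqref{eqn:sys} is \emph{practically stabilized by an InfC-feedback under approximate optimizers} if, for all $R > r > 0$, one can choose the feedback, $\delta > 0$ and $T > 0$ so that the following holds. Whenever all $\eps_k, \eta_k$ are small enough, each trajectory of \eqref{eqn:sh} starting in $\ball_R$ is bounded and lies in $\ball_r$ for $t \ge T$.
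\end{definition}

Theorem 1 of \cite{Osinenko2018} establishes this property in the setting of Section \ref{sec:prelim} under one more hypothesis.

\begin{assumption}[\cite{Osinenko2018}]\label{asm:uniform}
	As $\mu \to 0^+$, the quotient in \eqref{eqn:dini} converges to $D_\vartheta V(z)$ uniformly for $(z,\vartheta)$ in compact sets.
\end{assumption}

The difficulty addressed by this hypothesis is that $y_k$ satisfies no first-order optimality condition, so \eqref{eqn:dec} gives no direct information on $\zeta_k$. The \textbf{contribution} of the present work is a proof that applies \eqref{eqn:dec} at a nearby point where such a condition does hold. That point serves only the analysis, and the controller is unchanged. Assumption \ref{asm:uniform} is not used.

\section{Theoretical results}\label{sec:results}

The next statement contains \cite[Theorem~1]{Osinenko2018}.

\begin{theorem}\label{thm:main}
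	Let $f$ satisfy \eqref{eqn:lip} and be bounded on compact sets, and let $V$ be a CLF as in Section \ref{sec:prelim}. For all $R > r > 0$, there exist a ball $\Y$ and numbers $\sigma \in (0,1)$, $T > 0$ with the following property. If $\U^* = \U_{\Y}$ and, for all $k$,
	\begin{equation}
		\alpha^2 \le \sigma, \quad \delta \le \sigma\alpha^2, \quad \eps_k \le \sigma\delta, \quad \eta_k \le \sigma,
		\label{eqn:params}
	\end{equation}
	then every trajectory of \eqref{eqn:sh}, \eqref{eqn:opt-y}, \eqref{eqn:opt-u} with $x(0) \in \ball_R$ exists for all $t \ge 0$, stays in $\Y$ together with the points $y_k$, and lies in $\ball_r$ for $t \ge T$. In particular, \eqref{eqn:sys} is practically stabilized in the sense of Definition \ref{def:stab}.
\end{theorem}

\begin{IEEEproof}
	Step 1 fixes the constants, Step 2 constructs the auxiliary point, and Step 3 follows the trajectory with this point held fixed.

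	\textbf{Step 1. Constants}

	Put
	\begin{equation*}
		\bar V := \max_{\|x\| \le R} V(x), \quad v := \tfrac14 \min_{\|x\| \ge r} V(x),
	\end{equation*}
	so that $0 < 4v \le \bar V$. The pairs $(x,y)$ with $V(y) + \frac12\|x-y\|^2 \le \bar V + 1$ form a bounded set. Hence, there is $R^* \ge R$ such that, for every $0 < \alpha < 1$,
	\begin{equation}
		\Phi(x,y) \le \bar V + 1 \implies x,y \in \ball_{R^*}.
		\label{eqn:local}
	\end{equation}
	Let $\Y := \ball_{R^*+1}$ and $\U^* := \U_{\Y}$. Let $M \ge 1$ be a bound for $\|f\|$ on $\Y \times \U^*$ which is also a Lipschitz constant on $\Y$ for $V$ and for all $f(\cdot,u)$. Define
	\begin{equation}
		\begin{gathered}
			\bar w := \min\{ w(z) : z \in \Y, \, V(z) \ge v \} > 0, \\
			\sigma := \frac{\min\{1, v, \bar w\}}{48 M^3}, \qquad T := \frac{2\bar V}{\bar w} + 1.
		\end{gathered}
		\label{eqn:sigma}
	\end{equation}
	From now on, \eqref{eqn:params} is assumed. In particular, $\delta \le \sigma < 1/M$.

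	\textbf{Step 2. Decay condition at a nearby point}

	Consider a sample with $V_\alpha(x_k) \le \bar V$. The function
	\begin{equation*}
		y \mapsto \Phi(x_k,y) + \sigma\|y - y_k\|
	\end{equation*}
	is continuous and tends to infinity with $\|y\|$, so it has a minimizer $z \in \R^n$. Comparing $z$ with $y_k$ gives
	\begin{equation}
		\Phi(x_k,z) + \sigma\|z-y_k\| \le \Phi(x_k,y_k) \le V_\alpha(x_k) + \sigma\delta.
		\label{eqn:compare}
	\end{equation}
	Since $\Phi(x_k,z) \ge V_\alpha(x_k)$, it follows that $\|z - y_k\| \le \delta$. By \eqref{eqn:local}, the points $x_k, y_k, z$ lie in $\ball_{R^*}$.

	Put $\xi := (x_k - z)/\alpha^2$. Comparing $z$ with $z + \mu\vartheta$, where $\mu > 0$ and $\vartheta \in \R^n$, gives
	\begin{equation*}
		V(z+\mu\vartheta) - V(z) \ge \mu\langle \xi,\vartheta \rangle - \tfrac{\mu^2\|\vartheta\|^2}{2\alpha^2} - \sigma\mu\|\vartheta\|.
	\end{equation*}
	Divide by $\mu$ and let $\mu \to 0^+$ to obtain
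	\begin{equation}
		\langle \xi,\vartheta \rangle \le D_\vartheta V(z) + \sigma\|\vartheta\|.
		\label{eqn:first-order}
	\end{equation}
	As $z$ is interior to $\Y$, one has $D_\vartheta V(z) \le M\|\vartheta\|$, so the choice $\vartheta = \xi$ yields $\|\xi\| \le 2M$. A linear function has the same infimum over a set as over its closed convex hull. Therefore, \eqref{eqn:first-order} and \eqref{eqn:dec} imply
	\begin{equation}
		\inf_{u \in \U^*} \langle \xi, f(z,u) \rangle \le -w(z) + M\sigma.
		\label{eqn:decay-z}
	\end{equation}

	\textbf{Step 3. Decay and reaching time}

	Since $x_k \in \ball_{R^*}$ and $M\delta < 1$, the trajectory exists and stays in $\Y$ for $t \in [k\delta,(k+1)\delta]$, with $\|x(t) - x_k\| \le M\delta$. For these $t$, put $p(t) := (x(t) - z)/\alpha^2$. Then
	\begin{align*}
		\|\zeta_k - \xi\| &\le \tfrac{\delta}{\alpha^2}, & \|y_k - z\| &\le \delta, \\
		\|p(t) - \xi\| &\le \tfrac{M\delta}{\alpha^2}, & \|x(t) - z\| &\le M\delta + 2M\alpha^2.
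	\end{align*}
	By \eqref{eqn:params}, both $(p,q) = (\zeta_k,y_k)$ and $(p,q) = (p(t),x(t))$ thus satisfy
	\begin{equation}
		\|p - \xi\| \le M\sigma, \quad \|q - z\| \le 3M\sigma, \quad q \in \Y.
		\label{eqn:close}
	\end{equation}
	For any such pair and any $u \in \U^*$,
	\begin{equation}
		\begin{aligned}
			& |\langle p, f(q,u) \rangle - \langle \xi, f(z,u) \rangle| \\
			& \qquad \le M\|p - \xi\| + 2M^2\|q - z\| \le 7M^3\sigma.
		\end{aligned}
		\label{eqn:swap}
	\end{equation}
	Apply \eqref{eqn:swap} twice, then \eqref{eqn:opt-u}, then \eqref{eqn:swap} again, and finally \eqref{eqn:decay-z}:
	\begin{equation}
		\begin{aligned}
			\tfrac{\mathrm d}{\mathrm dt}\Phi(x(t),z) &= \langle p(t), f(x(t),u_k) \rangle \\
			&\le \langle \zeta_k, f(y_k,u_k) \rangle + 14M^3\sigma \\
			&\le \inf_{u \in \U^*} \langle \zeta_k, f(y_k,u) \rangle + 15M^3\sigma \\
			&\le \inf_{u \in \U^*} \langle \xi, f(z,u) \rangle + 22M^3\sigma \\
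			&\le -w(z) + 23M^3\sigma.
		\end{aligned}
		\label{eqn:chain}
	\end{equation}
	Moreover, $V(z) \le V_\alpha(x_k) + \sigma\delta$ by \eqref{eqn:compare}, so \eqref{eqn:close} and \eqref{eqn:sigma} give
	\begin{equation}
		V(x(t)) \le V(z) + 3M^2\sigma \le V_\alpha(x_k) + v.
		\label{eqn:between}
	\end{equation}

	If $V(z) \ge v$, then $w(z) \ge \bar w$. Integrating \eqref{eqn:chain} and using \eqref{eqn:compare} yields
	\begin{align*}
		V_\alpha(x_{k+1}) \le \Phi(x_{k+1},z) &\le V_\alpha(x_k) + \delta(24M^3\sigma - \bar w) \\
		&\le V_\alpha(x_k) - \tfrac{\delta\bar w}{2}.
	\end{align*}
	If $V(z) < v$, the first inequality in \eqref{eqn:between} yields $V_\alpha(x_{k+1}) \le V(x_{k+1}) \le 2v$. Either way, the hypothesis of Step 2 holds at the next sample. Since $V_\alpha(x_0) \le V(x_0) \le \bar V$, induction shows that the trajectory exists for all $t \ge 0$, that it and the $y_k$ stay in $\Y$, and that
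	\begin{equation}
		V_\alpha(x_k) \le \max\left\{ \bar V - \tfrac{k\delta\bar w}{2}, \, 2v \right\} \quad \text{for all } k.
		\label{eqn:recursion}
	\end{equation}
	Any $t \ge T$ belongs to a sampling period with $k\delta \ge 2\bar V/\bar w$. There, \eqref{eqn:between} and \eqref{eqn:recursion} give $V(x(t)) \le 3v$, whence $x(t) \in \ball_r$ by the definition of $v$.
\end{IEEEproof}

\begin{remark}
	All the requirements on $\alpha, \delta, \eps_k, \eta_k$ are listed in \eqref{eqn:params} and \eqref{eqn:sigma}. They do not depend on the current state. The numerical constants have not been optimized.
\end{remark}

\begin{remark}
	The condition \eqref{eqn:dec} is used only inside $\Y$, so it need not hold elsewhere. The sampling need not be periodic either. The same proof applies to steps $\delta_k \le \sigma\alpha^2$ with $\sum_k \delta_k = \infty$ and $\eps_k \le \sigma\delta_k$, once $k\delta$ is replaced by the $k$th sampling instant.
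\end{remark}

\begin{remark}
	The pair $(\zeta_k,x_k)$ also satisfies \eqref{eqn:close}. Hence, Theorem \ref{thm:main} remains true if $f(y_k,\cdot)$ is replaced by $f(x_k,\cdot)$ on both sides of \eqref{eqn:opt-u}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The argument of \cite{Osinenko2018} tests \eqref{eqn:opt-y} against the points $y_k + \mu\vartheta$. After division by $\mu$, an error $\eps_k/\mu$ remains, so $\mu$ cannot tend to zero. Assumption \ref{asm:uniform} is then needed to pass from a difference quotient with a fixed step to the Dini derivative. At the point $z$, the corresponding error is $\sigma\|\vartheta\|$, which does not depend on $\mu$. The limit can therefore be taken in each direction separately, and the whole treatment of approximate proximal subgradients reduces to \eqref{eqn:first-order}.

The rest of the argument is shortened by the same choice. The inequality \eqref{eqn:first-order} bounds $\xi$ independently of $\alpha$, which places $z$ within $2M\alpha^2$ of $x_k$. The two lemmas of \cite{Osinenko2018}, on the location of approximate minimizers and on the gap between $V$ and $V_\alpha$, are then no longer required. Differentiating the quadratic function $\Phi(\cdot,z)$ replaces the approximate Taylor expansion and its integral remainder. The single estimate \eqref{eqn:swap} covers both the displacement caused by inexact optimization and the motion between samples. Finally, \eqref{eqn:recursion} gives boundedness, the reaching time and the confinement to the target at once, with no transitions between subcases to track.

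Removing Assumption \ref{asm:uniform} also widens the scope of the theorem. By Lemma \ref{lem:c1} in the appendix, which plays no role in the proof above, that assumption forces $V$ to be continuously differentiable. Theorem \ref{thm:main} covers non-smooth CLFs directly, without the auxiliary local controller of \cite[Remark~3]{Osinenko2018}. Disturbances and measurement errors are not treated here, and no claim is made about the robustness results of \cite{Schmidt2021,Osinenko2023}.

\section{Case study}\label{sec:case}

This section shows that the bound $\eps_k \le \sigma\delta$ has the right order in $\delta$. Take the nonholonomic integrator, with subscripts on $x$ and $u$ denoting coordinates in this section:
\begin{equation*}
	f(x,u) = (u_1, \, u_2, \, x_1u_2 - x_2u_1), \quad \U^* = \U = [-1,1]^2.
\end{equation*}
It has the global CLF \cite{Clarke2011,Braun2017}
\begin{equation*}
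	V(x) = x_1^2 + x_2^2 + 2x_3^2 - 2|x_3|\sqrt{x_1^2 + x_2^2},
\end{equation*}
which was used for the simulations in \cite{Osinenko2018}. This function is not differentiable at $(0,0,1)$, so Assumption \ref{asm:uniform} fails, whereas Theorem \ref{thm:main} applies.

Let $R = 2$ and $r = 1/2$, take $M$ and $\sigma$ from Step 1, and fix any $\alpha, \delta$ allowed by \eqref{eqn:params}. If $x \in \ball_R$ and $y$ minimizes $\Phi(x,\cdot)$ exactly, then Step 2 applies with $z = y$ and gives
\begin{equation}
	\|x - y\| \le 2M\alpha^2 < 1.
	\label{eqn:exact}
\end{equation}
Consider the states $a := (0,0,1)$ and $b := (\delta,\delta,1)$ in $\ball_R$. Since $V$ is invariant under rotations about the third axis, $\Phi(a,\cdot)$ has exact minimizers $y^\pm = (\pm s, \pm s, 1-h)$ with $s \ge 0$. By \eqref{eqn:exact}, $|h| < 1$. Let the optimizer return $y^+$ at $a$ and $y^-$ at $b$. Direct calculation gives
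\begin{align*}
	\langle a - y^+, f(y^+,u) \rangle &= -s(1+h)u_1 - s(1-h)u_2, \\
	\langle b - y^-, f(y^-,u) \rangle &= (\delta + s(1+h))u_1 \\
	&\quad + (\delta + s(1-h))u_2.
\end{align*}
Thus, $u = (1,1)$ solves \eqref{eqn:opt-u} exactly at $a$, and $u = (-1,-1)$ does so at $b$. In one sampling period, these inputs move $a$ to $b$ and $b$ to $a$, respectively, with $x_3 \equiv 1$.

The only inexact choice is $y^-$ at $b$. Let $y'$ minimize $\Phi(b,\cdot)$. Using $\Phi(a,y^-) \le \Phi(a,y')$ and \eqref{eqn:exact},
\begin{align*}
	& \Phi(b,y^-) - V_\alpha(b) \\
	& \quad = \Phi(a,y^-) - \Phi(a,y') + \tfrac{1}{\alpha^2}\langle b - a, y' - y^- \rangle \\
	& \quad \le \tfrac{\sqrt2\,\delta}{\alpha^2}\left( 4M\alpha^2 + \sqrt2\,\delta \right) \le 6M\delta.
\end{align*}
Hence, the accuracies $\eps_k = 6M\delta$ and $\eta_k = 0$ admit a periodic trajectory that never enters $\ball_r$. The factor $\sigma$ in the bound on $\eps_k$ cannot be replaced by the constant $6M$, however small $\alpha$ and $\delta$ are.

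\section{Conclusion}

Practical stabilization by an inexact InfC-feedback was derived from one penalized minimization, one perturbation estimate and one recursion. Under the stated Lipschitz and boundedness conditions on the dynamics, any locally Lipschitz CLF is admissible. With suitably small $\alpha$, $\delta$ and $\eta_k$, it suffices to evaluate the inf-convolution up to a small multiple of the sampling time, and this order is in general the best possible.

\section*{Appendix}

\begin{lemma}\label{lem:c1}
	A locally Lipschitz function $V: \R^n \to \R$ satisfying Assumption \ref{asm:uniform} is continuously differentiable.
\end{lemma}

\begin{IEEEproof}
	Let $e$ be a coordinate vector. The function $y \mapsto D_eV(y)$ is a locally uniform limit of continuous functions, and so is continuous. The function $s \mapsto V(y + se)$ is locally Lipschitz, and its derivative, wherever it exists, equals $D_eV(y + se)$. Consequently,
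	\begin{equation*}
		V(y + te) - V(y) = \int_0^t D_eV(y + se) \, \mathrm ds, \quad t \in \R.
	\end{equation*}
	The partial derivative of $V$ along $e$ therefore exists everywhere and equals the continuous function $D_eV$.
\end{IEEEproof}

\end{document}
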